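# On Convex Relaxations for Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Condon showed that the values of a stopping simple stochastic game solve a quadratic program that is not convex but has no spurious local minimum. We determine, up to a logarithmic factor, the degree that the sum-of-squares hierarchy needs to recover the values from the zero set of this program. For games with $n$ max and min nodes, degree $2n+4$ always suffices. We construct games, with polynomially many average nodes, on which degree $\Omega(n/\log n)$ cannot distinguish value $0$ from value $1-2^{-n}$. The lower bound also covers the Sherali-Adams hierarchy. It implies that branching on the players' choices, with such relaxations at the leaves, needs $2^{\Omega(n/\log n)}$ leaves.

## 1 Introduction

A simple stochastic game with one player can be solved by linear programming [7]. Condon [6] asked how much of this survives with two players. She showed that the obvious linear program fails, and replaced its objective by a quadratic one whose only local minimum is the vector of optimal values. She left open whether this leads to a polynomial time algorithm.

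The standard way to convexify a quadratic program is through a hierarchy of linear or semidefinite relaxations. The relaxation of degree $r$ has size $N^{O(r)}$ for a game with $N$ nodes. Since Condon's program has no spurious local minimum, one might expect a small degree to suffice.

We show that almost the full degree is needed. For $n$ max and min nodes, the worst-case degree lies between $\Omega(n/\log n)$ and $2n+4$. The hard games use exponentially small probabilities. A simpler construction gives degree $\Omega(N^{1/3})$ even when plays have expected length $O(N)$.

Sections 1.1 and 1.2 give the definitions and precise statements, and Section 1.3 reviews earlier work. Section 2 contains the lower bounds and Section 3 the upper bound. Section 4 lists open problems.

### 1.1 Games and the Quadratic Program

A *simple stochastic game (SSG)* is a directed graph with a 0-sink, a 1-sink and a start node. Every non-sink has two children and is a max, min or average node. We call max and min nodes *player nodes*. A token moves to a child chosen by the max player, the min player or a fair coin, according to the type of its node. The max player wants to reach the 1-sink, and $v^*(i)$ is the probability of doing so from $i$ under optimal play.

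A strategy picks one edge at each node of its player. The game is *stopping* if, under every pair of strategies, each node has a path to a sink.

The *slack* of an edge $(i,j)$ is $v(i)-v(j)$ if $i$ is a max node, and $v(j)-v(i)$ if $i$ is a min node. A vector $v$ is *feasible* if all slacks are non-negative, each average node has the mean value of its children, and the sinks have values 0 and 1. We use two facts about stopping games [5, 6].

* Setting one slack at each player node to zero determines $v$ uniquely, given the equations for average nodes and sinks.
* The only feasible vector with a zero slack at every player node is $v^*$.

Condon's program minimizes, over feasible vectors, the sum over player nodes of the product of the two slacks. Its minimum is 0 and is attained only at $v^*$.

We will also use *random nodes*, which have many successors and dyadic transition probabilities. Each is replaced by a tree of average nodes whose size is linear in the total number of bits in its probabilities.

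### 1.2 Relaxations and Results

The *constraints* of a game are the following.

* **Inequalities.** Every slack is non-negative, and $0\le v(i)\le 1$.
* **Equations.** The equations for average nodes and sinks hold, and the product of the two slacks at each player node is 0.
* **Choice variables.** A player node $i$ with children $j,k$ has a further variable $b_i$, with equations $b_i^2=b_i$ and $v(i)=b_iv(j)+(1-b_i)v(k)$.

A *pseudo-solution of degree $r$* is a linear functional $\tilde E$ on polynomials of degree at most $r$ such that

$$\tilde E[1]=1,\qquad \tilde E[hq]=0,\qquad \tilde E[g_1\cdots g_k\,p^2]\ge 0 .$$

Here $h=0$ is any equation, $g_1\ge0,\dots,g_k\ge 0$ are any inequalities ($k\ge0$), and $p,q$ are any polynomials for which the products have degree at most $r$. A pseudo-solution *with $v(\mathrm{start})\ge\theta$* is one for the system with that inequality added.

This definition is deliberately strong. A pseudo-solution is feasible, with objective value 0, for the sum-of-squares relaxation of Condon's program of the same degree [17, 18]. The same is true for the Sherali-Adams, or reformulation-linearization, relaxation [21].

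**Theorem 1** *There is a constant $c>0$ with the following property. For every sufficiently large $n$ there is a stopping SSG, with at most $n$ player nodes and $n^{O(1)}$ average nodes, which has $v^*(\mathrm{start})=0$ and has a pseudo-solution of degree $r=\lfloor cn/\log n\rfloor$ with $v(\mathrm{start})\ge 1-2^{-n}$.*

**Theorem 2** *For infinitely many $N$ there is a stopping SSG with $N$ nodes in all, in which plays have expected length $O(N)$ under all strategies, which has $v^*(\mathrm{start})=0$ and has a pseudo-solution of degree $\Omega(N^{1/3})$ with $v(\mathrm{start})\ge 1/2$.*

A *branch-and-bound refutation of degree $k$* is a binary tree that branches on choice variables. At each leaf, the constraints together with the equations chosen on the path must have no pseudo-solution of degree $k$ with $v(\mathrm{start})\ge1/2$.

**Corollary 3** *For the game and the degree $r$ of Theorem 1, every branch-and-bound refutation of degree at most $r/4$ has at least $2^{r/4}$ leaves.*

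**Theorem 4** *In a stopping SSG with $n$ player nodes, every pseudo-solution of degree $2n+4$ has $\tilde E[v]=v^*$. This holds even without choice variables and with $k\le1$ in the definition.*

### 1.3 Previous Work

Křetínský et al. [15] implemented Condon's program with general-purpose solvers, and raised the possibility of a small convex encoding. Lower bounds are known for particular methods, including strategy improvement [9] and complementary pivoting [8], and for the condition measures of interior point methods [13]. We know of no earlier degree lower bound for relaxations of these games. Zhou and Low [23] study when exact relaxations and the absence of spurious local minima occur together.

The games themselves have recently become tractable. A quasipolynomial algorithm appears in [22], and a preprint of OpenAI gives a polynomial one; see the account and extension in [2]. Bodirsky, Loho and Skomra [4] reduce the games to exact semidefinite feasibility by a different, non-Archimedean encoding. These methods are not relaxations in our sense, and our bounds do not apply to them.

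Our proofs borrow several ideas. Theorem 2 is a reduction from Grigoriev's knapsack bound [11]. Lemma 5 is the parity construction of Grigoriev [12] and Schoenebeck [20]. The inequalities of Section 2.2 form a numerical version of the graph ordering principle [10]; for sum-of-squares bounds on the Boolean ordering principle, see Potechin [19]. Distributions that violate inequalities very slightly were used against the Lasserre hierarchy by Kurpisz, Leppänen and Mastrolilli [16]. Lemma 3 is in the spirit of batch codes [14], Lemma 4 extracts leading coefficients as in [1], and Corollary 3 adapts the size-width argument of [3].

The main new steps are Lemma 4 and the game that makes use of it.

## 2 Relaxations of Low Degree

In both constructions, each node receives an *intended value*, which is a polynomial of bounded degree in some Boolean variables. Each choice variable points to a child with the same intended value, and is determined by a bounded number of the Boolean variables. Inside a random node, intended values are obtained by averaging.

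### 2.1 A First Example

We begin with Theorem 2. Grigoriev [11] proved that for odd $m$, the equations $x_j^2=x_j$ and $x_1+\dots+x_m=m/2$ have a pseudo-solution of degree $\Omega(m)$. For $0\le k\le i\le m$ let

$$P_{i,k}=(k+x_{i+1}+\dots+x_m-m/2)^2 .$$

Choose a power of two $\varepsilon=\Theta(m^{-2})$ so that the coefficients of each $\varepsilon P_{i,k}$ have absolute sum at most $1/2$.

For each of the $2m$ literals $\lambda\in\{x_j,1-x_j\}$, the game has nodes $(\lambda,i,k)$ and a random node $H_\lambda$.

* $H_\lambda$ moves to $(\lambda,0,0)$ with probability $1/2$, and to each sink with probability $1/4$.
* $(\lambda,m,k)$ moves to the 0-sink with probability $\varepsilon P_{m,k}\ge\varepsilon/4$, and otherwise to $(\lambda,0,0)$.
* $(\lambda,i-1,k)$ is the max of the two nodes $\min\{H_{1-x_i},(\lambda,i,k)\}$ and $\min\{H_{x_i},(\lambda,i,k+1)\}$.

The start node is the max of $(x_1,0,0)$ and $(1-x_1,0,0)$.

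There are $N=\Theta(m^3)$ nodes. Within any $O(m)$ steps the token is absorbed with probability $\Omega(m^{-2})$, so plays have expected length $O(N)$. By avoiding the nodes $H_\lambda$, the min player holds the value to 0.

The intended value of $(\lambda,i,k)$ is $\lambda(1-\varepsilon P_{i,k})/2$, and that of $H_\lambda$ is $(1+\lambda)/4$. A min node takes the value of its second child if the literal indexing its first child is true, and the value $\lambda/4$ otherwise. We have $P_{i-1,k}=P_{i,k+x_i}$, and Grigoriev's equations give $P_{0,0}=0$. So all equations of the game follow from his in bounded degree, and the start node has intended value $1/2$.

Modulo the same equations, every inequality of the game is a non-negative combination of short products of literals, each multiplied by $1$, by some $P_{i,k}$ or by some $1/2-\varepsilon P_{i,k}$. The last polynomial is a non-negative combination of monomials and their complements, each of which equals its own square. Hence every inequality is a sum of squares of bounded degree. Substituting the intended values into Grigoriev's functional proves Theorem 2. $\square$

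The rest of this section proves Theorem 1 and its corollary. Condon [6] observed that a vector can nearly satisfy the optimality equations and still be far from $v^*$. We average over many such vectors, each of which violates some inequalities by at most a tiny $\varepsilon$. We arrange that no polynomial of low degree can single out the vectors that violate a given inequality.

### 2.2 Sparse Graphs and Depths

Let $M$ be a large integer. An *$M$-lift* of a graph replaces each vertex by $M$ copies and each edge by a perfect matching.

**Lemma 1** *For every finite simple bipartite graph there is $\beta>0$ such that, for all large $M$, some $M$-lift has the following property. Let $Z$ be a set of at most $\beta M$ vertices on one side, and let $T$ be the set of vertices with at least two neighbors in $Z$. Then at most $\frac52|Z|$ edges join $Z$ to $T$, and so $|T|\le\frac54|Z|$.*

*Proof.* Let the graph have $h$ vertices, and choose the matchings at random. Any $m\le M/2$ given edges are all present with probability at most $(2/M)^m$. Take $k\le\alpha M$ and $m=\lfloor 10k/9\rfloor+1$. For small $\alpha$, the probability that some $k$ vertices span $m$ edges is at most

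$$\binom{hM}{k}\binom{k^2}{m}\Big(\frac2M\Big)^m\le\Big(\frac{ehM}{k}\Big)^k\Big(\frac{2ek}{M}\Big)^{10k/9}\le4^{-k}.$$

So in some lift, any $k\le\alpha M$ vertices span at most $10k/9$ edges. Degrees are bounded, so this applies to $Z\cup T$ when $\beta$ is small. If $E$ edges join $Z$ to $T$, then $E\le\frac{10}9(|Z|+E/2)$, which gives $E\le\frac52|Z|$. $\square$

We use two such lifts. Fix a $\beta$ that works for both, and put $R=\lfloor\beta M/20\rfloor$. Every set to which we apply Lemma 1 will have at most $20R$ elements.

The first base graph has five *cells* and twenty *checks*. One cell is a *data cell* and four are *parity cells*. Each cell *owns* four checks, divided into pair 0 and pair 1. A check is adjacent to its owner and to three other cells, its *inputs*, all of which are parity cells. The lift inherits this structure, and has $5M$ cells and $20M$ checks.

Let $y$ assign a *depth* $y_c$ to each check, and let $s$ select a pair $s_i\in\{0,1\}$ at each cell. Let $t_i(y,s)$ be the mean depth of the two checks in the selected pair of $i$. For each input $j$ of a check $c$, define the *gap*

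$$\Delta_{c,j}(y,s)=y_c-t_j(y,s).$$

A check of least depth has no positive gap, so the gaps are never all positive. The next lemma shows that any few of them can be made positive while the others stay non-negative. Write $C(J)$ for the set of checks with an input in $J$.

**Lemma 2** *Let $J_0$ be a set of at most $4R$ cells. There are a set $J\supseteq J_0$, selections $s_i$ for $i\notin J$, and an integer vector $y^*$ supported on $C(J)$ with entries $O(M^3)$, such that*

1. *for $i\notin J$, the selected pair of $i$ is disjoint from $C(J)$;*
2. *for any selections on $J$, we have $\Delta_{c,j}(y^*,s)\ge1$ for all $c\in C(J)$ and all inputs $j$ of $c$.*

*Proof.* Start with $J=J_0$. While some cell outside $J$ owns two checks of $C(J)$, add it. After $k$ additions, Lemma 1 gives $2k\le\frac54(|J_0|+k)$, so the process ends with $|J|\le3|J_0|$. Each cell outside $J$ then owns at most one check of $C(J)$, which gives (1).

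Put $J_1=J$, and let $J_{h+1}$ consist of the cells of $J_h$ that own at least two checks of $C(J_h)$. Lemma 1 gives $|J_{h+1}|\le\frac58|J_h|$. Thus the number $L$ of non-empty sets $J_1,J_2,\dots$ satisfies $3^L=O(M^3)$.

The *rank* of a check is the largest $h\ge1$ with $c\in C(J_h)$, or 0 if there is none. Give a check of rank $h$ the depth $\phi(h)=2(3^L-3^{L-h})$.

Let $j$ be an input of $c\in C(J)$. If $j\notin J$, then $t_j=0$ and $y^*_c\ge1$. Otherwise $j\in J_h\setminus J_{h+1}$ for some $h\ge1$, and $y_c^*\ge\phi(h)$. Each pair of $j$ contains a check of rank less than $h$, so

$$t_j\le\tfrac12\big(\phi(h-1)+2\cdot3^L\big)=\phi(h)-3^{L-h}\le y_c^*-1.\qquad\square$$

### 2.3 Hiding the Depths

If each depth were stored in a few bits, a polynomial of low degree could test whether a gap is zero. We therefore make the depths linear functions of many shared counters.

Our second graph is an $M$-lift of the complete bipartite graph $K_{40,20}$. It has $40M$ *counters* and $20M$ *moves*, and each counter lies in 20 moves. We identify a move with the 0-1 vector of its 40 counters.

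Extend a maximal independent set of moves to a basis of $\mathbb Q^{40M}$ by adding unit vectors. At least $20M$ are added, so we can assign a different one, $u_c$, to each check $c$. Define a linear map $Y$ from counter vectors to depth vectors: it sends $u_c$ to the unit vector of $c$, and every other basis vector to 0. In particular, $Y$ vanishes on all moves. By Cramer's rule, the entries of the inverse basis matrix have numerators and a common denominator of polynomially many bits.

The next lemma lets us change any few counters, in several nearly disjoint ways, without changing the depths.

**Lemma 3** *For every set $S$ of at most $R$ counters there are integer vectors $\kappa_{k,a}$, for $k\in S$ and $1\le a\le4$, such that*

1. *$Y(\kappa_{k,a})=0$;*
2. *$\kappa_{k,a}$ agrees on $S$ with the unit vector $e_k$;*
3. *$\sum_{k,a}|\kappa_{k,a}(l)|\le2$ for each counter $l\notin S$.*

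*Proof.* Start with $Z=S$. While some counter outside $Z$ lies in three moves that meet $Z$, add it. After $m$ additions, Lemma 1 gives $3m\le\frac52(|S|+m)$, so the process ends with $|Z|\le6|S|$.

By Lemma 1, every non-empty subset of $Z$ has a counter that shares at most two moves with the rest of the subset. Removing such counters one at a time orders $Z$ so that each counter lies in at most two moves containing a later element of $Z$. Call its other moves *private*. Each counter of $Z$ has at least 18 private moves, and no move is private to two of them.

Begin with all $\kappa_{k,a}=0$, and process $Z$ from last to first. At counter $k$ do the following.

* If $k\in S$, add a different private move of $k$ to each of $\kappa_{k,1},\dots,\kappa_{k,4}$.
* At most two moves used at later counters contain $k$. For each, add a fresh private move of $k$ to the same vector, with the opposite sign.

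This takes at most six private moves. No move used afterwards contains $k$, so in the end $\kappa_{k,a}$ agrees with $e_k$ on all of $Z$. Each move is used at most once, and a counter outside $Z$ lies in at most two moves that meet $Z$. This gives (3), and (1) holds because $Y$ vanishes on moves. $\square$

Let $B=2^\ell$ be the least power of two with $B\ge M^6$. Each counter $k$ holds an integer $\xi_k$ in $[-B/2,B/2)$, and $\xi_k+B/2$ is written with $\ell$ bits. These bits and the selections $s_i$ are the *data bits* $x$. There are $(40\ell+5)M$ of them.

A data string determines depths $Y(\xi)$, and hence gaps $\Delta_{c,j}(x)$. Let $\Omega$ be the set of data strings whose gaps are all non-negative. For a set $I$ of checks, let $\Omega_I\subseteq\Omega$ consist of the strings in which all gaps of checks in $I$ are at least 1.

**Lemma 4** *There is $\Gamma=2^{M^{O(1)}}$ with the following property. For every set $I$ of at most $R$ checks, $\Omega_I$ is non-empty, and every polynomial $f$ of degree at most $R$ in the data bits satisfies*

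$$\max_x|f(x)|\le\Gamma\max_{x\in\Omega_I}|f(x)| .$$

*Proof.* Call a monomial in the variables $\xi_k,s_i$ *admissible* if it has at most $R$ variables, degree less than $B$ in each $\xi_k$, and degree at most 1 in each $s_i$. Each term of $f$ depends on at most $R$ of these variables. So by interpolation, $f$ agrees on all data strings with a combination $\sum_m f_m m$ of admissible monomials.

Say that $m'$ is *higher* than $m$ if it has larger degree, or the same degree and more variables. We claim that for each admissible $m$ there is a linear combination $\Lambda_m$ of evaluations at points of $\Omega_I$ such that

* its coefficients have absolute sum $2^{M^{O(1)}}$;
* $|\Lambda_m(m)|\ge1$;
* $\Lambda_m(m')=0$ for every monomial $m'\ne m$ that is not higher than $m$.

The claim shows that $\Omega_I$ is non-empty and that

$$|f_m|\le|\Lambda_m(f)|+\sum_{m'\text{ higher than }m}|f_{m'}|\,|\Lambda_m(m')| .$$

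There are $2^{M^{O(1)}}$ admissible monomials, each bounded by $B^{RB}$ on data strings. The pair consisting of the degree and the number of variables takes only polynomially many values. Downward induction on this pair therefore proves the lemma.

We prove the claim in three steps. We first isolate $m$ by derivatives, then replace the derivatives by differences, and finally place the differences inside $\Omega_I$.

*Step 1.* Let $m$ have degree $d$, let $S$ be the set of counters in $m$, and apply Lemma 3. Call $k\in S$ *heavy* if its exponent is at least 4. Split that exponent into four positive parts $d_{k,1},\dots,d_{k,4}$, each at most $B/4$.

Let $D$ be the following product of $d$ directional derivatives. For heavy $k$, differentiate $d_{k,a}$ times along $\kappa_{k,a}$, for each $a$. For every other variable of $m$, differentiate in that variable as often as it occurs in $m$. There are at most $3R$ derivatives of this second kind.

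Regard each direction as a linear form, and let $Q$ be the product of these $d$ forms. The operator $D$ kills monomials of degree less than $d$, and those of degree $d$ that do not occur in $Q$. By Lemma 3(2), $m$ has coefficient 1 in $Q$, so $Dm$ is a positive integer.

Let $m'$ be any other monomial of $Q$. It contains a counter outside $S$, and it contains every variable of $m$ except for some number $h\ge0$ of heavy counters. Each of the $4h$ vectors belonging to the missing counters must contribute a counter outside $S$. By Lemma 3(3), such a counter occurs in at most two of these vectors. So $m'$ loses $h$ variables and gains at least $\max\{1,2h\}$. Hence $m'$ is higher than $m$.

*Step 2.* For a counter vector $u$, put

$$\bar u=u-\sum_{k\text{ heavy}}u(k)\,\kappa_{k,1}.$$

Then $\bar u$ vanishes on heavy counters and $Y(\bar u)=Y(u)$. If $u$ is one of our basis vectors, the entries of $\bar u$ have absolute value at most 3.

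If $k$ is not heavy then $e_k=\bar e_k$. So $e_k$ is a combination of the vectors $\bar u$, for $u$ in the basis, with coefficients bounded by $2^{M^{O(1)}}$. Expand in this way the counter derivatives of the second kind. This writes $D$ as a combination, of total weight $2^{M^{O(1)}}$, of products of $d$ derivatives. The directions are vectors $\kappa_{k,a}$, vectors $\bar u$, and unit vectors of distinct selections.

On polynomials of degree at most $d$, such a product equals the corresponding iterated difference, taken at *any* base point. That difference is a signed sum of $2^d$ evaluations, at the base point plus the subset sums of the directions. It remains to choose, for each product, a base point for which all these points lie in $\Omega_I$.

*Step 3.* Let $J_0$ contain the cells whose selections occur in $m$, one input of each check in $I$, and one input of each check $c$ for which $\bar u_c$ is a direction. Then $|J_0|\le4R$. Take $J$, $y^*$ and the selections outside $J$ from Lemma 2. The base point has selection 0 on $J$ and counter vector

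$$-\frac B8\sum_{k\text{ heavy}}\ \sum_{a=1}^4\kappa_{k,a}\;+\;4R\sum_c y^*_c\,\bar u_c .$$

Consider any of the $2^d$ points. Its counters are integers and its selections are 0 or 1. A heavy counter lies between $-B/2$ and $-B/2$ plus its exponent, so it is in range. The total coefficient of each $\kappa_{k,a}$ lies in $[-B/8,B/8]$. So every other counter has absolute value at most $B/4+O(M^5)<B/2$. The point is therefore a data string.

Its depth vector is $4Ry^*+y'$, where $y'$ is supported on $C(J)$ and has entries in $[0,3R]$. By Lemma 2(2), each gap of a check in $C(J)$ is at least $4R-3R\ge1$. A check outside $C(J)$ has depth 0 and has all its inputs outside $J$, so its gaps are 0 by Lemma 2(1). Since $I\subseteq C(J)$, the point lies in $\Omega_I$. $\square$

### 2.4 Parity Equations

The game must store the data bits. Take $40\ell+5$ copies of the graph of cells and checks, and place one data bit in each data cell. Place a new Boolean variable, a *parity bit*, in each parity cell, and denote these bits by $w$. Each check in each copy gives a *parity equation*: the bit of its owner is the exclusive or of the bits of its inputs.

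These equations need not be solvable, but at low degree they appear solvable for every $x$. Put $\rho=\lfloor R/4\rfloor$. Polynomials in bits are always reduced to multilinear form.

**Lemma 5** *For each data string $x$ there is a linear functional $E_x$ on polynomials in $w$ of degree at most $\rho$, with $E_x[1]=1$, such that*

1. *$E_x[p^2]\ge0$ if $p$ has degree at most $\rho/2$;*
2. *$E_x[q]=0$ if $q$ has degree at most $\rho-4$ and vanishes on all $w$ that, together with $x$, satisfy one given parity equation;*
3. *for each fixed $q(w)$, the number $E_x[q]$ is a polynomial of degree at most $2\rho$ in $x$.*

*Proof.* Write bits as signs $\pm1$, and let $w^U$ be the product of the parity bits in $U$. For a set $T$ of equations, let $\partial T$ be the set of parity bits that occur in an odd number of them. Let $\chi_T(x)$ be the product of the data bits occurring in them, with multiplicity.

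Each check has at least three neighboring parity cells. Lemma 1, applied in each copy, shows that at least $|T|/2$ parity bits occur in exactly one equation of $T$. Thus

$$|\partial T|\ge|T|/2\qquad\text{whenever }|T|\le4\rho. \tag{1}$$

For $|U|\le\rho$, put $E_x[w^U]=\chi_T(x)$ if $U=\partial T$ for some $T$ with $|T|\le2\rho$, and put $E_x[w^U]=0$ otherwise. By (1) such a $T$ is unique. Part 3 is immediate.

Call two sets $U,U'$ of size at most $\rho/2$ equivalent if $E_x[w^Uw^{U'}]\ne0$. This relation is transitive: the symmetric difference of two witnesses has size at most $4\rho$, and hence at most $2\rho$ by (1). In a class with representative $U_0$,

$$E_x[w^Uw^{U'}]=E_x[w^Uw^{U_0}]\;E_x[w^{U'}w^{U_0}].$$

So $E_x[p^2]$ is a sum of squares, one for each class. This is part 1.

For an equation $e$ and $|U|\le\rho-4$, adding or removing $e$ from a witness and applying (1) gives $E_x[\chi_e w^{\partial e}w^U]=E_x[w^U]$. If $q$ vanishes wherever $e$ holds, then $\chi_ew^{\partial e}q=-q$. This gives part 2. $\square$

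### 2.5 The Game

The game will have $O(M\log M)$ player nodes. Given $n$, choose $M=\Theta(n/\log n)$ so that there are at most $n$ of them, and put $\eta=2^{-n-3}$.

Each depth $Y_c$ is an affine function of the data bits. Choose $0<\delta\le1$ so that every $\delta Y_c$ has dyadic coefficients of absolute sum at most $\eta$. Define the *levels*

$$\lambda_c(x)=1-4\eta-\delta Y_c,\qquad \mu_i(x)=1-4\eta-\delta\,t_i(Y(\xi),s).$$

They lie in $[1-5\eta,1-3\eta]$, and $\mu_i$ is the mean of $\lambda_c$ over the selected pair of $i$. Finally, let $\varepsilon$ be the largest power of two with

$$\varepsilon\cdot2^{(40\ell+5)M}\,\Gamma\le(\delta/2)^R. \tag{2}$$

All these numbers can be taken to have polynomially many bits.

The table gives the nodes of one copy. All copies use the same levels and selections. In the table, $i$ is a cell with bit $z_i$, $c$ is a check with inputs $j_1,j_2,j_3$, the indices $a,a_h,b$ are 0 or 1, and $1\le h\le3$. Square brackets denote indicators.

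| Node | Definition | Intended value |
|---|---|---|
| $\mathrm{bit}(i,a)$ | max of $\mathrm{gate}(i,a,0)$ and $\mathrm{gate}(i,a,1)$ | $[z_i=a]\,\mu_i$ |
| $\mathrm{gate}(i,a,b)$ | min of $\mathrm{switch}(i,b)$ and $\mathrm{pair}(i,a,b)$ | $[z_i=a]\,\mu_i$ if $s_i=b$, else $[z_i=a](1-5\eta)$ |
| $\mathrm{pair}(i,a,b)$ | average of $\mathrm{xor}(c,a)$ over pair $b$ of $i$ | mean of its children |
| $\mathrm{xor}(c,a)$ | max of the four nodes $\mathrm{and}(c,a_1a_2a_3)$ with $a_1\oplus a_2\oplus a_3=a$ | $[z_{j_1}\oplus z_{j_2}\oplus z_{j_3}=a]\,\lambda_c$ |
| $\mathrm{and}(c,a_1\dots a_h)$ | min of $\mathrm{and}(c,a_1\dots a_{h-1})$ and $\mathrm{leak}(j_h,a_h)$ | $[z_{j_1}=a_1]\cdots[z_{j_h}=a_h]\,\lambda_c$ |
| $\mathrm{leak}(i,a)$ | 0-sink with probability $\varepsilon$, else $\mathrm{bit}(i,a)$ | $(1-\varepsilon)[z_i=a]\,\mu_i$ |
| $\mathrm{read}(i,a)$, for data cells | min of $\mathrm{bit}(i,a)$ and the average of the sinks | $[z_i=a]/2$ |
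| $\mathrm{level}(c)$ | random node | $\lambda_c$ |
| $\mathrm{switch}(i,b)$ | random node | $1-5\eta+2\eta[s_i=b]$ |

For $h=1$, the first child of the and node is $\mathrm{level}(c)$. Each four-way max is a tree of three max nodes, whose intended values are the sums of those of their children. The start node is the max of $\mathrm{bit}(i,0)$ and $\mathrm{bit}(i,1)$ for one fixed cell of one copy. Its intended value is $\mu_i\ge1-2^{-n}$.

It remains to give the probabilities at level and switch nodes. Write the intended value of such a node as $p_0+\sum_e p_e\,l_e$. Here each $l_e$ is a data bit or its complement, no bit is used twice, and $p_e\ge0$. The node moves to the 1-sink with probability $p_0$, to the read node of $l_e$ with probability $2p_e$, and otherwise to the 0-sink. Our choice of constants gives $p_0>0$ and $p_0+2\sum_e p_e\le1$.

The game has polynomially many average nodes. It is stopping: under any strategies, every node has a path to a sink or to a leak, level or switch node, and each of those can move directly to a sink.

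The start node has optimal value 0. Indeed, if the min player always chooses the pair node at a gate and the leak node at an and node, then the 1-sink cannot be reached from the start.

We now compare the intended values with the constraints. Constraints at level and switch nodes hold for all bits. Assign every other constraint to the cell, in its copy, at whose nodes or checks it occurs. It then depends on at most 13 parity bits, namely the bit of that cell and the inputs of its four checks.

Suppose that the four parity equations of cell $i$ hold. Then $\mathrm{pair}(i,a,b)$ has intended value 0 if $z_i\ne a$. If $z_i=a$, its value lies in $[1-5\eta,1-3\eta]$, and equals $\mu_i$ when $s_i=b$. Reading through the table, we find that each player node has a child of the same intended value, determined by these bits and $s_i$. So all equations hold.

All inequalities hold too, with one type of exception. When $z_{j_1}=a_1,\dots,z_{j_h}=a_h$, the edge from $\mathrm{and}(c,a_1\dots a_h)$ to $\mathrm{leak}(j,a_h)$, where $j=j_h$, has slack

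$$\sigma_{c,j}(x)=(1-\varepsilon)\mu_j-\lambda_c=\delta\,\Delta_{c,j}(x)-\varepsilon\mu_j .$$

In this case we call the inequality *critical*. Whether an inequality is critical depends only on parity bits. Note that

$$-\varepsilon\le\sigma_{c,j}\le1\ \text{ on }\Omega,\qquad \sigma_{c,j}\ge\delta/2\ \text{ on }\Omega_I\text{ if }c\in I. \tag{3}$$

### 2.6 The Pseudo-Solution

Substituting the intended values and choices turns a polynomial $q$ in the game variables into a polynomial in $(x,w)$, and multiplies its degree by at most a constant. Define

$$\tilde E[q]=\frac1{|\Omega|}\sum_{x\in\Omega}E_x[q].$$

We claim that this is a pseudo-solution of degree $r$ with $v(\mathrm{start})\ge1-2^{-n}$, whenever $r$ is at most a small enough constant times $\rho$. Since $\rho=\Omega(n/\log n)$, the claim proves Theorem 1.

Clearly $\tilde E[1]=1$. Given at most $r$ constraints, let $\pi$ range over the assignments to the at most $13r$ parity bits associated with their cells, and let $1_\pi(w)$ be the indicator of $\pi$. Call $(x,\pi)$ *consistent* if it satisfies the parity equations of those cells. If it is inconsistent, Lemma 5(2) gives $E_x[1_\pi q]=0$ for all the polynomials $q$ considered below.

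First take an equation $h=0$. We have $E_x[hq]=\sum_\pi h(x,\pi)E_x[1_\pi q]$. Consistent terms have $h(x,\pi)=0$, and inconsistent terms have $E_x[1_\pi q]=0$. So $\tilde E[hq]=0$.

Next take inequalities $g_1,\dots,g_k$ and a polynomial $p$. We have

$$E_x[g_1\cdots g_kp^2]=\sum_\pi g_1(x,\pi)\cdots g_k(x,\pi)\;E_x[(1_\pi p)^2].$$

It suffices to show that for each $\pi$, the sum of the corresponding term over $x\in\Omega$ is non-negative.

Let $f(x)$ be the product of $E_x[(1_\pi p)^2]$ and those $g_l(x,\pi)$ that are not critical under $\pi$. For consistent $(x,\pi)$ all these factors are non-negative, and for inconsistent $(x,\pi)$ the first is 0. So $f\ge0$ on all data strings. By Lemma 5(3), $f$ has degree at most $2\rho+O(r)\le R$.

The term equals $f(x)\Sigma(x)$, where $\Sigma$ is the product of the critical slacks. Let $I$ be the set of their checks, and let $f_{\max}=\max_xf(x)$. By (3), $\Sigma\ge-\varepsilon$ on $\Omega$, and $\Sigma\ge(\delta/2)^R$ on $\Omega_I$. By Lemma 4, some point of $\Omega_I$ has $f\ge f_{\max}/\Gamma$. Therefore, by (2),

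$$\sum_{x\in\Omega}f(x)\Sigma(x)\ \ge\ f_{\max}\Big(\frac{(\delta/2)^R}{\Gamma}-\varepsilon|\Omega|\Big)\ \ge\ 0 .$$

This proves the claim and Theorem 1. $\square$

Minimizing $\tilde E[v(\mathrm{start})]$ happens to give the right answer in this game, but not in general. Let $u$ be its start node. Let $u'$ be the start node of a disjoint copy with the players exchanged and the sinks exchanged, so that $v^*(u')=1$. For $b\in\{0,1\}$, add a new start node $\min\{\max\{b\text{-sink},u\},u'\}$, which has optimal value $b$.

Use the pseudo-solution on one copy and the true values on the other, and take convex combinations with the true solution. This shows that $\tilde E[v(\mathrm{start})]$ can be any number in $[2^{-n},1-2^{-n}]$, whether $b$ is 0 or 1.

### 2.7 Branch and Bound

We now prove Corollary 3. Suppose a refutation has fewer than $2^{r/4}$ leaves. We walk down from the root with a pseudo-solution, initially that of Theorem 1. We maintain $\tilde E[l]=0$ for each literal $l$ that has been set to 0 along the way. Since $l^2=l$, the Cauchy-Schwarz inequality then gives $\tilde E[lq]=0$ for every $q$ of at most half the current degree.

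At a branching node, let $l$ be the literal that is true in a subtree with at most half the leaves. If $\tilde E[l]=0$, enter the other subtree. Otherwise enter this one, and replace $\tilde E[q]$ by $\tilde E[l^2q]/\tilde E[l^2]$. The new functional is a pseudo-solution of degree two less, and it vanishes on $1-l$ and on the earlier literals.

The second case occurs fewer than $r/4$ times, so we reach a leaf with degree at least $r/2$. Restricted to degree at most $r/4$, the functional also satisfies the equations chosen on the path. This contradicts the definition of a refutation. $\square$

## 3 Relaxations of Linear Degree

In this section we prove Theorem 4. Fix a node $u$ and put $d=v(u)-v^*(u)$. We show that $\tilde E[d^2]=0$, which implies $\tilde E[d]=0$.

Suppose that $\tilde E[d^2]>0$. Choose a maximal set $S$ of player nodes, with one slack $z_i$ at each, such that $p=d\prod_{i\in S}z_i$ has $\tilde E[p^2]>0$. Since $p$ has degree at most $n+1$, the functional $E'[q]=\tilde E[p^2q]/\tilde E[p^2]$ is defined on quadratics.

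Every player node has a slack $z$ with $E'[z^2]=0$. For $i\in S$, take the slack other than $z_i$, since the product of the two is 0. For $i\notin S$ either slack will do, by maximality. By Cauchy-Schwarz, $E'[zq]=0$ for each of these slacks and every affine $q$.

The vector $E'[v]$ is thus feasible and has a zero slack at every player node, so it equals $v^*$. Hence $v^*$ is the unique solution of the linear system formed by the chosen slacks and the equations for average nodes and sinks. It follows that $d$ is a linear combination of the affine functions in that system, and so $E'[d^2]=0$.

This says that $\tilde E[(pd)^2]=0$. Since $p/d$ is a polynomial, Cauchy-Schwarz gives $\tilde E[p^2]=\tilde E[(pd)(p/d)]=0$, a contradiction. $\square$

## 4 Conclusions

Although Condon's program has a single local minimum, the standard convex hierarchies need degree nearly linear in the number of player nodes to locate it, and branching on the players' choices needs $2^{\Omega(n/\log n)}$ leaves.

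Three questions remain. The first is whether the factor $\log n$ between Theorems 1 and 4 can be removed; it comes from writing the counters in binary. The second is the right bound in terms of the total number $N$ of nodes, which we have placed only between $\Omega(N^{1/3})$ and $O(N)$. The third is whether a nearly linear lower bound holds for deterministic discounted games.
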